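\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fu}{\mathfrak{u}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Polynomial growth of Lie brackets and polynomial immersion\\ of generically accessible analytic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

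\begin{document}
\maketitle

\begin{abstract}
For generically accessible analytic control-affine systems on a connected domain of $\R^n$, immersibility into polynomial systems is related to the number of linearly independent Lie brackets, and of iterated Lie derivative operators, of length at most $k$. The number of operators is either polynomially bounded or eventually at least $\exp(c\sqrt{k})$. For systems without infinitesimal symmetries, the first case occurs exactly when the system is immersible into a polynomial system off a proper analytic subset. For the brackets we prove an analogue of Gromov's theorem. Their number is polynomially bounded if and only if, near a generic point, the system is a cascade whose brackets have components in a finitely generated field, modulo a nilpotent Lie algebra acting transitively on the driven variables. Otherwise it is eventually at least $\exp(ck^{1/\max(n,2)})$. If the brackets realize all 3-jets at one point, then polynomial growth has an integer degree, which is the least dimension of an algebraic set receiving an immersion. In that case the degree equals $n$ exactly when the system is algebraic in suitable local coordinates.
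\end{abstract}

\section{Introduction}

Many structural questions about a nonlinear control system become finite computations when the system is polynomial. Sarafrazi, Kotta and Bartosiewicz \cite{skb} showed this for accessibility: the singular points, and the depth of Lie brackets needed in the rank test, can be read from a chain of ideals whose stabilization is detectable. Their method extends to analytic systems that are immersible into polynomial systems. This raises the question of which analytic systems are immersible, and \cite{skb} offers only a sufficient condition.

The known criteria concern systems with prescribed outputs. A finite-dimensional observation space gives an immersion into a state-affine system \cite{fliess}, and finite generation of the observation algebra or field gives a polynomial or rational one \cite{bart,wang,ohtsuka}. In \cite{skb} the outputs are the state coordinates. The resulting condition can be destroyed by a change of coordinates, while immersibility cannot (Example \ref{ex:coord}). An accessible analytic system is locally determined by the linear relations among its Lie brackets at a point \cite{krener1}, and the relations that come from analytic systems were recently described in \cite{blm}. It is therefore natural to look for a criterion in terms of brackets.

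An evident property of a polynomial system is that its brackets of length at most $k$ span a space of dimension $O(k^n)$. In contrast, two generic vector fields on the line generate a Lie algebra of intermediate growth \cite{kkm}. For finitely generated groups, polynomial growth forces a rigid structure \cite{gromov}, and a gap between polynomial growth and $\exp(\sqrt k)$ is conjectured \cite{grig}. For abstract Lie algebras, polynomially bounded growth functions are essentially arbitrary \cite{greenfeld}. Structure theorems are known under further hypotheses. They cover simple graded Lie algebras of polynomial growth \cite{mathieu} and subalgebras of the polynomial vector fields on the line \cite{bell}. Related in spirit is Razmyslov's reconstruction of a smooth affine variety from its Lie algebra of vector fields \cite{razm1}. To our knowledge, no structure theorem is known for transitive Lie algebras of analytic vector fields of polynomial growth.

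We prove three results, all for generically accessible analytic systems on a connected domain. Theorem \ref{thm:imm} counts the operators in the Chen--Fliess series. They have polynomial growth if and only if all Lie brackets have components in one finitely generated field. For systems without infinitesimal symmetries this is equivalent to immersibility off a proper analytic subset, and the exceptional subset cannot be removed. Theorem \ref{thm:main}, the main result, describes all such systems whose accessibility algebra has polynomial growth, with no hypothesis of simplicity, grading or absence of symmetries. Near a generic point they are cascades, in which functions outside a finitely generated field enter only through a nilpotent Lie algebra. The theorem also gives a gap above polynomial growth. Theorem \ref{thm:degree} assumes that the brackets realize all 3-jets at one point. It identifies the degree of growth with the least dimension of an immersion, and so recognizes the systems that are algebraic in some local coordinates.

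The main idea is to study the subalgebra of brackets vanishing at a generic point through the field over which it is defined. If this field is not finitely generated, its transcendence degree increases with each new layer of brackets, and products of algebraically independent functions force fast growth. We apply this to the part of the system lying above its largest finitely generated quotient. Slow growth then forces that part to be finite-dimensional, with a transitive nilpotent ideal. Several tools are borrowed: characteristic varieties from the theory of transitive Lie algebras \cite{gqs}, Capelli polynomials from the theory of polynomial identities \cite{razm2}, Cartan's relation between structure functions and symmetries \cite{olver}, and the passage from subalgebras to cascades \cite{blattner,krener2}.

The paper is organized as follows. Section \ref{sec:pre} fixes the definitions, and Section \ref{sec:dich} proves the dichotomy for transcendence degrees. Immersible systems are treated in Section \ref{sec:imm}, and the main theorem is proved in Section \ref{sec:main}. Section \ref{sec:deg} computes the degree of growth. The Appendix lists the standard algebraic facts that are used.

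\section{Preliminaries}\label{sec:pre}

Let $D\subset\R^n$ be open and connected. Let $\mathcal A$ be the ring of analytic functions on $D$, $K$ its field of fractions, and $\bar K$ an algebraic closure of $K$. Finite generation and transcendence degree are over $\R$ unless stated otherwise. A set is \emph{thin} if it is the zero set of a nonzero element of $\mathcal A$. We write $L_X$ for the Lie derivative and $\ad_XY=[X,Y]$, with $L_{[X,Y]}=L_XL_Y-L_YL_X$. The letters $c$ and $C$ denote positive constants that depend on the system and may change from line to line, and $C$ is an integer.

Consider the system
\begin{equation}\label{sys}
\Sigma:\quad \dot x=X_0(x)+\sum_{j=1}^m u_jX_j(x),\qquad x\in D,
\end{equation}
with analytic vector fields $X_0,\dots,X_m$, and put $L_j=L_{X_j}$. Its \emph{accessibility algebra} $\cC$ is the real Lie algebra generated by the $X_j$. \textbf{Throughout the paper $\Sigma$ is generically accessible}, that is, the elements of $\cC$ span $\R^n$ at some point, and hence off a thin set.

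\begin{definition}
Let $\cC^1=\operatorname{span}_\R\{X_0,\dots,X_m\}$ and $\cC^{k+1}=\cC^k+\sum_j[X_j,\cC^k]$. Let $\mathcal D^k$ be the real span of the operators $L_{j_1}\cdots L_{j_l}$ with $0\le l\le k$. The \emph{bracket growth} and the \emph{operator growth} of $\Sigma$ are
\[
\gamma(k)=\dim_\R\cC^k,\qquad \omega(k)=\dim_\R\mathcal D^k .
\]
\end{definition}

Here $k$ is the length of a bracket, which is its depth in the sense of \cite{skb} plus one. We have $[\cC^k,\cC^l]\subset\cC^{k+l}$ and $\gamma\le\omega$.

\begin{definition}
As in \cite{skb}, $\Sigma$ is \emph{immersible} on an open set $U\subset D$ if there are an analytic map $T:U\to\R^{n^*}$ of rank $n$ everywhere and polynomial vector fields $\hat X_j$ on $\R^{n^*}$ such that $L_jT=\hat X_j\circ T$ for $0\le j\le m$.
\end{definition}

\begin{definition}
The system $\Sigma$ is \emph{tame} if the components of all elements of $\cC$ lie in a finitely generated subfield of $K$. A \emph{symmetry} of $\Sigma$ is a nonzero analytic vector field on an open subset of $D$ that commutes with all $X_j$.
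\end{definition}

By analyticity, $\gamma$, $\omega$ and tameness are unchanged by restriction to a connected open subset. They are also independent of the coordinates. For tameness this holds because a change of coordinates multiplies all brackets by the same Jacobian matrix.

\section{Finite versus infinite transcendence degree}\label{sec:dich}

Let $\fg=K\otimes_\R\cC$, with the $K$-\emph{bilinear} extension of the bracket, and let $\fg^k=K\otimes\cC^k$. An element of $\fg$ is a family of elements of $\cC$ parametrized by a point of $D$. We identify $X\in\cC$ with $1\otimes X$. For $W\in\cC$ put
\[
\nabla_W(a\otimes X)=L_Wa\otimes X+a\otimes[W,X],\qquad \nabla_j=\nabla_{X_j}.
\]
Each $\nabla_W$ is a derivation of the bracket, and $\nabla_{[W,W']}=[\nabla_W,\nabla_{W'}]$. A $K$-subspace of $\fg$ is \emph{invariant} if it is stable under all $\nabla_j$, and hence under all $\nabla_W$. On $K$-linear forms $v:\fg\to K$ we put $(\nabla_jv)(Z)=L_j(v(Z))-v(\nabla_jZ)$, which is again $K$-linear.

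The basic invariant subspace is
\[
\fh=\Big\{\sum_l c_l\otimes W_l\in\fg:\ \text{the vector field }\sum_l c_lW_l\text{ is zero}\Big\}.
\]
It has codimension $n$. For $Z=\sum c_l\otimes W_l\in\fh$ we have $\ad_Z=\sum c_l\nabla_{W_l}$. Consequently
\begin{equation}\label{eq:h}
[\fh,\fq]\subset\fq\quad\text{for every invariant subspace }\fq ,
\end{equation}
and in particular $\fh$ is a subalgebra.

Let $\fq\subset\fg$ be a $K$-subspace of finite codimension. A \emph{frame} of $\fq$ is a family $Y_i\in\cC$ that gives a basis of $\fg/\fq$. It defines $K$-linear forms $a_i$, the \emph{coefficients} of $\fq$, by the requirement
\begin{equation}\label{eq:pi}
\pi(Z):=Z-\sum_ia_i(Z)\otimes Y_i\in\fq .
\end{equation}
The field $F(\fq)$ generated by all $a_i(X)$, $X\in\cC$, does not depend on the frame. We call $\fq$ \emph{tame} if $F(\fq)$ has finite transcendence degree.

We say that $\R$-linear maps $\xi_1,\dots,\xi_p:\cC\to\bar K$ \emph{determine} $\fq$ if the common kernel of their $\bar K$-linear extensions to $\bar K\otimes_\R\cC$ is contained in $\bar K\otimes_K\fq$. Then each $a_i$ is a fixed $\bar K$-linear combination of the $\xi_l$, so that
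\begin{equation}\label{eq:det}
\trdeg\R\big(a_i(X):\text{all }i,\ X\in\cC^k\big)\le C+\sum_l\trdeg\R\big(\xi_l(\cC^k)\big).
\end{equation}
Thus $\fq$ is tame whenever it is determined by maps with values in a field of finite transcendence degree. In particular, finite intersections of tame subspaces are tame, and so is every subspace containing a tame one.

\begin{lemma}\label{lem:dich}
Let $\fq$ be an invariant subspace of finite codimension, with frame $Y_i$ and coefficients $a_i$.
\begin{enumerate}
\item[(i)] If $N\ge1$ is at least the codimension of $\fq$, then $\fg^N+\fq=\fg$.
\item[(ii)] For $X\in\cC$,
\begin{equation}\label{eq:rec}
a_i([X_j,X])=L_ja_i(X)+\sum_la_l(X)\,a_i([X_j,Y_l]).
\end{equation}
All the functions $a_i(X)$ are analytic off one thin set.
\item[(iii)] If $\fq$ is tame, there is a finitely generated algebra $R\subset F(\fq)$, stable under the $L_j$, such that for $X\in\cC^k$ each $a_i(X)$ is a polynomial of degree at most $Ck$ in the generators of $R$.
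\item[(iv)] Suppose $\fq$ is not tame. Let $\xi_1,\dots,\xi_p$ determine $\fq$, and let $F\subset K$ be a field of finite transcendence degree. Then for every $r\ge1$ there are an index $l$ and $W_1,\dots,W_r\in\cC^{Cr}$ such that $\xi_l(W_1),\dots,\xi_l(W_r)$ are algebraically independent over $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the generic rank argument of \cite{skb}. Put $\fg^0=0$. If $\fg^{k+1}\subset\fg^k+\fq$, then $\fg^k+\fq$ is invariant and contains the $X_j$, so it equals $\fg$. Hence the images of the $\fg^k$ in $\fg/\fq$ increase strictly until they fill it.

(ii) Apply $a_i$ to $\nabla_j\pi(X)\in\fq$. By \eqref{eq:rec}, if $q\in\mathcal A$ is a common denominator of the finitely many functions $a_i(X_j)$ and $a_i([X_j,Y_l])$, then all $a_i(X)$ lie in $\mathcal A[1/q]$.

(iii) Let $F_k$ be the field on the left of \eqref{eq:det}, and choose $k_0\ge1$ with all $[X_j,Y_l]\in\cC^{k_0}$. For $k\ge k_0$, formula \eqref{eq:rec} shows that $F_{k+1}$ is generated by $F_k$ and the sets $L_jF_k$. Suppose $F_{k+1}$ is algebraic over $F_k$ for some $k\ge k_0$. Then $L_jF_{k+1}\subset F_{k+1}$ by Proposition \ref{app:fields}, and so $F(\fq)=F_{k+1}$. If $\fq$ is tame, such a $k$ exists. Let $R_0$ be the algebra generated by the sets $a_i(\cC^{k+1})$, and let $q\in R_0$ be a common denominator of the derivatives $L_j$ of its generators. Then $R=R_0[1/q]$ is stable under the $L_j$. The degree bound follows from \eqref{eq:rec} by induction.

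(iv) By the previous paragraph, $F_{k+1}$ is not algebraic over $F_k$ for any $k\ge k_0$. Hence $\trdeg F_k\ge k-k_0$. By \eqref{eq:det}, one of the fields $F(\xi_l(\cC^k))$ has transcendence degree at least $(k-C)/p$ over $F$. Choose a transcendence basis among its generators.
\end{proof}

The $n$ component maps $\cC\to K$ determine $\fh$, and $X=\sum a_i(X)Y_i$ for the coefficients of $\fh$. By (iii), the system $\Sigma$ is therefore tame if and only if the subspace $\fh$ is tame.

Upper bounds on growth will come from the following standard reordering argument.

\begin{lemma}\label{lem:order}
Let $R$ be a finitely generated commutative algebra of operators on a real vector space. Let $P_1,\dots,P_r$ be operators such that $[P_i,R]\subset R$ and $[P_i,P_l]\in\sum_pRP_p$. For any finite subset of $\sum_pRP_p$, the products of at most $k$ of its elements span a space whose dimension is polynomially bounded in $k$.
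\end{lemma}

\begin{proof}
Give weight $1$ to the generators of $R$. Give the $P_i$ a common weight larger than the degrees of all polynomials in the commutation relations between generators. Interchanging two adjacent letters then changes a word by a combination of words of smaller weight. So the products in question lie in the span of the ordered monomials of weight at most $Ck$.
\end{proof}

\section{Immersible systems}\label{sec:imm}

\begin{theorem}\label{thm:imm}
For a generically accessible analytic system \eqref{sys}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Sigma$ is tame;
\item[(b)] $\omega(k)$ is bounded by a polynomial;
\item[(c)] $\liminf_{k\to\infty}k^{-1/2}\log\omega(k)=0$.
\end{enumerate}
These conditions hold if $\Sigma$ is immersible on some nonempty open set. Conversely, if they hold and $\Sigma$ has no symmetry, then $\Sigma$ is immersible on the complement of a thin set.
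\end{theorem}

\begin{proof}
Let $Y_1,\dots,Y_n$ be a frame of $\fh$. Assume (a) and take $R$ from Lemma \ref{lem:dich}(iii). The fields $X_j$ and $[Y_i,Y_l]$ lie in $\sum_pRY_p$, so Lemma \ref{lem:order} with $P_i=L_{Y_i}$ gives (b). Clearly (b) implies (c).

Suppose (a) fails. By Lemma \ref{lem:dich}(iv), for each $r$ there are $W_1,\dots,W_r\in\cC^{Cr}$ whose $l$-th components are algebraically independent, for some $l$. Consider the $2^r$ operators $L_{W_{i_1}}\cdots L_{W_{i_s}}$ with $i_1<\dots<i_s$. A nontrivial real combination of them has a principal symbol whose value on $dx_l$ is a nonzero polynomial in those components. So the operators are linearly independent, and $\omega(Cr^2)\ge2^r$. Since $\omega$ is nondecreasing, (c) fails.

If $T$ is an immersion, then for every $X\in\cC$ the vector $(\partial T/\partial x)X$ is polynomial in $T$. On a connected open set, the components of $X$ thus lie in the field generated by the entries of $T$ and $\partial T/\partial x$. This gives (a).

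Finally, assume (a) and let the components of $T$ be generators of $R$. Then each $L_jT$ is polynomial in $T$. Off a thin set, $T$ is analytic of constant rank and the $Y_i$ are linearly independent. Let $\Delta=\ker dT$. If $S$ is a section of $\Delta$ and $X\in\cC$, then $L_S$ annihilates $R$, so $[X,S]$ is again a section of $\Delta$. Define a linear connection on $\Delta$ by letting the covariant derivative of $S$ along $Y_i$ be $[Y_i,S]$. Since $L_Sa_i(X)=0$, the covariant derivative along any $X\in\cC$ is
\[
\sum_ia_i(X)[Y_i,S]=[X,S].
\]
By the Jacobi identity the connection is flat. So $\Delta$ is locally spanned by parallel sections, and these commute with $\cC$. If $\Sigma$ has no symmetry, then $\Delta=0$ and $T$ has rank $n$.
\end{proof}

The immersion is built from finitely many brackets by linear algebra, and no differential equation has to be solved.

\begin{example}\label{ex:coord}
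Let $\Gamma$ be the Gamma function, whose derivatives are algebraically independent \cite{holder}. The system $\dot x=(1+u\Gamma(x)^3)/\Gamma'(x)$, $x>2$, is immersed by $T=\Gamma$ into $\dot z=1+uz^3$. The field generated by the iterated Lie derivatives of $x$ contains $\Gamma'$ and is stable under $d/dx$. It is therefore not finitely generated, and the sufficient condition used in \cite{skb} fails.
\end{example}

\begin{example}
The thin set cannot be removed, even locally and for a system that is accessible everywhere. Let $\dot x=1+u\varphi(x)$ with $\varphi(x)=(e^x-1)/x$. This system is tame and has no symmetry. Suppose $T$ immerses it near $0$, and choose $i$ with $T_i'(0)\ne0$. Then $\varphi=(\hat X_1)_i(T)/(\hat X_0)_i(T)$. Hence all the numbers $\varphi^{(k)}(0)=1/(k+1)$ lie in the ring generated over $\mathbb Z$ by the entries of $T(0)$, by $1/T_i'(0)$, and by the coefficients of $\hat X_0,\hat X_1$. A finitely generated ring has a finite residue field, so it cannot contain $\mathbb Q$. This argument on denominators goes back to \cite{br}.
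\end{example}

\section{Systems with polynomial bracket growth}\label{sec:main}

\subsection{Nilpotent cascades}

Polynomial growth of the brackets is weaker than tameness. The system $\dot x_1=u$, $\dot x_2=\Gamma(x_1)$, $x_1>0$, has $\gamma(k)=k+1$, but it is not tame and so is nowhere immersible. The main theorem says that all such examples have a similar origin.

\begin{definition}\label{def:casc}
The system $\Sigma$ is a \emph{nilpotent cascade} near a point if the following data exist there:
\begin{itemize}
\item analytic coordinates $(y,z)\in U_1\times U_2$, with $U_1,U_2$ connected, where either group of variables may be empty;
\item a finite-dimensional Lie algebra $\ff$ of analytic vector fields on $U_2$;
\item a nilpotent ideal $\fu\subset\ff$ that spans every tangent space of $U_2$.
\end{itemize}
These data must satisfy two conditions.
\begin{enumerate}
\item[(1)] Each $X_j$, and hence each $X\in\cC$, has the form $\sum_ib_i(y)\partial_{y_i}+\zeta(y)$ with $b$ analytic and $\zeta:U_1\to\ff$ analytic.
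\item[(2)] The components of all the \emph{reduced parts} $\tilde X=(b,\ \zeta\bmod\fu)$, $X\in\cC$, lie in a finitely generated field.
\end{enumerate}
\end{definition}

Thus a tame system in $y$ drives a system in $z$ with a finite-dimensional Lie algebra, and no condition is put on the coefficients along $\fu$.

\begin{theorem}\label{thm:main}
Let $\kappa=\max(n,2)$. For a generically accessible analytic system \eqref{sys}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\gamma(k)$ is bounded by a polynomial;
\item[(b)] $\liminf_{k\to\infty}k^{-1/\kappa}\log\gamma(k)=0$;
\item[(c)] $\Sigma$ is a nilpotent cascade near every point outside a thin set;
\item[(d)] $\Sigma$ is a nilpotent cascade near some point.
\end{enumerate}
\end{theorem}

The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are trivial. Subsections \ref{ss:alg} and \ref{ss:geo} prove (b)$\Rightarrow$(c), and Subsection \ref{ss:up} proves (d)$\Rightarrow$(a).

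\subsection{The largest tame quotient}\label{ss:alg}

The space $\fg$ is tame, finite intersections of tame subspaces are tame, and $\fh$ has finite codimension. So there is a smallest tame subspace $\fp$ containing $\fh$. In this subsection $F=F(\fp)$, and $a_i$ and $\pi$ refer to a fixed frame of $\fp$. The elements $\pi(X)$, $X\in\cC$, span $\fp$ over $K$, and $\pi(\cC^k)\subset F\otimes\cC^{Ck}$.

\begin{lemma}\label{lem:p}
The subspace $\fp$ is an invariant subalgebra of $\fg$.
\end{lemma}

\begin{proof}
The set of $Z\in\fp$ with $\nabla_jZ\in\fp$ for all $j$ contains $\fh$. It is the common kernel of the forms $a_i$ and $\nabla_ja_i$. On $\cC$ these forms take values in the field generated by $F$ and the sets $L_jF$, which has finite transcendence degree by Proposition \ref{app:fields}. So this set is a tame subspace, and it equals $\fp$ by minimality. Thus $\fp$ is invariant.

By \eqref{eq:h}, the subspace $\{Z\in\fp:[Z,\fp]\subset\fp\}$ contains $\fh$. It is the common kernel of the $a_i$ and of the forms $Z\mapsto a_i([Z,\pi(X)])$, $X\in\cC$. Finitely many of these forms suffice, and all of them map $\cC$ into $F$. So this subspace is tame too, and it equals $\fp$.
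\end{proof}

Let $A^k$ be the $F$-span of the operators $\ad_{Z_1}\cdots\ad_{Z_s}$ on $\fg$, where $s\ge0$, $Z_i\in\fp\cap(F\otimes\cC^{k_i})$ and $\sum k_i\le k$. These operators map $\cC^N$ into $F\otimes\cC^{N+k}$. Therefore
\begin{equation}\label{eq:count}
\dim_F\{P|_{\cC^N}:P\in A^k\}\le\gamma(N+k)^2 .
\end{equation}
Since $\gamma$ is nondecreasing, condition (b) is incompatible with an estimate
\begin{equation}\label{eq:fast}
\gamma(Cr^\kappa)^2\ge2^r\qquad\text{for all }r\ge1 .
\end{equation}

\begin{lemma}\label{lem:k}
Assume (b). Then there is an invariant subspace $\fk\subset\fh$ of finite codimension in $\fg$ such that $[\fp,\fk]\subset\fk$.
\end{lemma}

\begin{proof}
For a linear form $v$ on $\fg$ and $Z\in\fp$, write $vZ=v\circ\ad_Z$. Then
\[
vZZ'-vZ'Z=v[Z,Z'],\qquad \nabla_j(vZ)=(\nabla_jv)Z+v(\nabla_jZ).
\]
Let $V_0$ be the $n$-dimensional space of forms vanishing on $\fh$. Put $V_{-1}=0$ and $V_{s+1}=V_s+V_s\fp$ for $s\ge0$. By Lemma \ref{lem:p} and induction, $V_s\fh\subset V_s$ and $\nabla_jV_s\subset V_s$. Hence
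\[
G=\bigoplus_{s\ge0}V_s/V_{s-1}
\]
is a graded module over the symmetric algebra $S$ of $\fp/\fh$, and it is generated by $V_0$. In particular
\[
\dim_KV_s\le N_s:=n\binom{n+s}{n}.
\]
The common kernel of the forms in $V_s$ is invariant and has codimension at most $N_s$. By Lemma \ref{lem:dich}(i),
\begin{equation}\label{eq:test}
\text{an element of $V_s$ that vanishes on $\cC^{N_s}$ is zero.}
\end{equation}

Let $I\subset S$ be the annihilator of $G$. The $\nabla_j$ extend to derivations of $S$, compatible with their action on $G$. So they preserve $I$, and by Proposition \ref{app:rings} they preserve $\sqrt I$. Define $\fq$, with $\fh\subset\fq\subset\fp$, by letting $\fq/\fh$ be the part of degree one of $\sqrt I$. Then $\fq$ is invariant.

Suppose $\fq\ne\fp$. Then $\fq$ is not tame, by minimality of $\fp$. Regard the zeros of $I$ over $\bar K$ as $K$-linear maps $\xi:\fp\to\bar K$ vanishing on $\fh$. By the Nullstellensatz and Proposition \ref{app:rings}, their common kernel in $\bar K\otimes\fp$ is $\bar K\otimes\fq$. Hence the $a_i$, together with finitely many of the maps $\xi\circ\pi$, determine $\fq$. The $a_i$ map $\cC$ into $F$. So Lemma \ref{lem:dich}(iv) gives, for every $r$, a zero $\xi$ of $I$ and elements $Z_1,\dots,Z_r\in\pi(\cC^{Cr})$ such that the $\xi(Z_i)$ are algebraically independent over $F$.

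The $2^r$ operators $\ad_{Z_{i_1}}\cdots\ad_{Z_{i_s}}$ with $i_1<\dots<i_s$ belong to $A^{Cr^2}$. We claim that their restrictions to $\cC^{N_r}$ are linearly independent over $F$. Suppose a nontrivial combination $P$ vanishes on $\cC^{N_r}$. For $v\in V_0$, the form $v\circ P$ lies in $V_r$, so it is zero by \eqref{eq:test}. The terms of highest degree in $P$ therefore define an element of $S$ that annihilates $V_0\subset G$. This element lies in $I$, so it vanishes at $\xi$. That is a nontrivial algebraic relation over $F$ among the $\xi(Z_i)$, and the claim follows.

Now \eqref{eq:count} gives $\gamma(N_r+Cr^2)^2\ge2^r$. This implies \eqref{eq:fast} and contradicts (b). Hence $\fq=\fp$, so $I$ contains all homogeneous elements of high degree. Thus $G$, and with it $V=\bigcup_sV_s$, is finite-dimensional. The common kernel $\fk$ of the forms in $V$ has the required properties.
\end{proof}

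\begin{lemma}\label{lem:n}
Assume (b), and let $N=\dim_K\fg/\fk$. There is a tame invariant subspace $\fn\subset\fp$ such that
\[
[\fp,\fn]\subset\fn,\qquad(\ad\fn)^N\fg\subset\fk,\qquad\fn+\fh=\fp .
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the adjoint representation of $\fp$ on $\fg/\fk$, and let $B$ be the unital $K$-algebra generated by $\rho(\fp)$. Put
\[
J=\{b\in B:\tr(bb')=0\text{ for all }b'\in B\},\qquad \fn=\rho^{-1}(J).
\]
Then $\fn$ has finite codimension. By Proposition \ref{app:mat}, $J$ is an ideal with $J^N=0$, which gives the first two relations. The operators $\nabla_j$ act on $\fg/\fk$ and satisfy
\[
[\nabla_j,\rho(Z)]=\rho(\nabla_jZ),\qquad \tr[\nabla_j,b]=L_j\tr b .
\]
So commutation with $\nabla_j$ preserves $B$ and $J$, and $\fn$ is invariant. It remains to prove that $\fn$ is tame, since then $\fn+\fh$ is tame and equals $\fp$ by minimality.

Let $\rho_1,\dots,\rho_p$ be the composition factors of $\rho$ over $\bar K$. By Proposition \ref{app:mat}, their common kernel is $\bar K\otimes\fn$. Each operator in $A^k$ acts on each factor. Let $B_l^k$ be the image of $A^k$ in the endomorphisms of the $l$-th factor. An operator in $A^k$ that vanishes on $\cC^N$ acts as zero on $\fg/\fk$, by Lemma \ref{lem:dich}(i). So \eqref{eq:count} gives
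\begin{equation}\label{eq:B}
\dim_FB_l^k\le\gamma(N+k)^2 .
\end{equation}

Fix $l$, let $d$ be the dimension of $\rho_l$, and put $t=d^2$. By Proposition \ref{app:mat}, the $F$-algebra $B_l=\bigcup_kB_l^k$ spans all $d\times d$ matrices over $\bar K$. Consider the Capelli polynomial
\[
\Phi(b_1,\dots,b_t;c_0,\dots,c_t)=\sum_\sigma\operatorname{sgn}(\sigma)\,c_0b_{\sigma(1)}c_1\cdots b_{\sigma(t)}c_t .
\]
If the $b_i$ are the $t$ matrix units, the $c_i$ can be chosen among the matrix units so that only one term survives and equals $E_{11}$. By multilinearity, there are $b_i,c_i\in B_l$ for which $e=\Phi(b;c)$ has nonzero trace. In particular $e$ is not nilpotent.

Since $\Phi$ is alternating in the $b_i$, they form a basis of the matrices over $\bar K$. Write $b=\sum_i\lambda_i(b)b_i$. Replacing $b_i$ by $b$ in $\Phi$ gives $\lambda_i(b)e$. Therefore
\begin{equation}\label{eq:cap}
\lambda_i(b)\,e\in B_l^{k+C}\qquad\text{for }b\in B_l^k .
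\end{equation}

The $a_i$ and the maps $\lambda_i\circ\rho_l\circ\pi$, taken for all factors, determine $\fn$. Suppose $\fn$ is not tame. By Lemma \ref{lem:dich}(iv) and \eqref{eq:cap}, for every $r$ there are an index $l$ and scalars $\mu_1,\dots,\mu_r\in\bar K$, algebraically independent over $F$, with $\mu_ie\in B_l^{Cr}$. Form the $2^r$ products of $r$ factors in which the $i$-th factor is $e$ or $\mu_ie$. They lie in $B_l^{Cr^2}$, and they are linearly independent over $F$ because $e^r\ne0$. With \eqref{eq:B} this gives \eqref{eq:fast}, which contradicts (b).
\end{proof}

\subsection{Construction of the cascade}\label{ss:geo}

\begin{proof}[Proof of (b)$\Rightarrow$(c)]
\emph{Step 1: specialization.} Choose a thin set off which the coefficients of $\fh,\fp,\fk,\fn$ are analytic on $\cC$ and the frame of $\fh$ is linearly independent. Let $x$ lie outside this set, and let $\fq$ be one of the four subspaces, with coefficients $a_i$. Put
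\[
\fq_x=\{X\in\cC:a_i(X)(x)=0\text{ for all }i\}.
\]
This subspace has the same codimension as $\fq$, and $\fh_x$ consists of the fields that vanish at $x$.

The space $\fq_x$ is also the set of values $\sum c_l(x)W_l$ of the elements $\sum c_l\otimes W_l\in\fq$ with all $c_l$ analytic at $x$. Indeed, $X\in\fq_x$ is the value of the element $\pi(X)$ in \eqref{eq:pi}, and the converse follows by evaluating $\sum c_la_i(W_l)=0$ at $x$. Consequently the inclusions proved above specialize:
\begin{gather*}
\fk_x\subset\fh_x\subset\fp_x,\qquad\fn_x\subset\fp_x,\qquad[\fp_x,\fp_x]\subset\fp_x,\\
[\fp_x,\fk_x]\subset\fk_x,\qquad[\fp_x,\fn_x]\subset\fn_x,\qquad(\ad\fn_x)^N\cC\subset\fk_x .
\end{gather*}
Choose elements of $\fn$ that give a basis of $\fp/\fh$. Off a larger thin set, their values are defined and independent modulo $\fh_x$. There $\fn_x+\fh_x=\fp_x$, by a count of dimensions. Fix such a point $x$.

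\emph{Step 2: the fibre.} By Nagano's theorem \cite{nagano}, a Lie algebra of analytic vector fields has an integral manifold through every point. Let $U_2$ be a small connected piece of the integral manifold of $\fp_x$ through $x$. Let $\ff$ and $\fu$ be the restrictions of $\fp_x$ and $\fn_x$ to $U_2$.

The elements of $\fk_x$ vanish on $U_2$. Otherwise, take one whose restriction has the least finite order of vanishing at $x$. This order is positive because $\fk_x\subset\fh_x$. Since $\ff$ spans $T_xU_2$, a bracket with a suitable element of $\fp_x$ lowers the order, which is a contradiction.

It follows that $\ff$ is finite-dimensional and that $\fu$ is a nilpotent ideal of $\ff$. Since $\fn_x+\fh_x=\fp_x$, the ideal $\fu$ spans $T_xU_2$. After shrinking $U_2$, it spans every tangent space.

\emph{Step 3: coordinates.} Let $W_1,\dots,W_s$ be the frame of $\fp$. The vectors $W_i(x)$ form a basis of a complement of $T_xU_2$. The restrictions to $U_2$ of the elements of $\cC$, regarded as maps $U_2\to\R^n$, form the finite-dimensional space
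\[
\mathcal V=\ff\oplus\operatorname{span}_\R\{W_i|_{U_2}\}.
\]
Let $g_y=e^{y_1W_1}\circ\dots\circ e^{y_sW_s}$ be the composition of flows. Then $\Psi(y,z)=g_y(z)$, $z\in U_2$, is an analytic diffeomorphism near $(0,x)$.

For $X\in\cC$, consider the vector fields
\[
X(y)=(Dg_y)^{-1}(X\circ g_y),\qquad W_i'(y)=(Dg_y)^{-1}\partial_{y_i}g_y .
\]
Their Taylor series in $y$ are $e^{y_s\ad_{W_s}}\cdots e^{y_1\ad_{W_1}}X$ and $e^{y_s\ad_{W_s}}\cdots e^{y_{i+1}\ad_{W_{i+1}}}W_i$, whose coefficients lie in $\cC$. As $\mathcal V$ is finite-dimensional, their restrictions to $U_2$ are analytic functions of $y$ with values in $\mathcal V$. Since $W_i'(0)=W_i$, for $y$ in a small ball $U_1$ we can write
\[
X(y)|_{U_2}=\sum_ib_i(y)W_i'(y)|_{U_2}+\zeta(y),\qquad\zeta(y)\in\ff,
\]
with $b$ and $\zeta$ analytic. Multiplying by $Dg_y$ shows that $X=\sum b_i(y)\partial_{y_i}+\zeta(y)$ in the coordinates $\Psi$. This is condition (1) of Definition \ref{def:casc}. It also shows that $\tilde X$ vanishes at $x$ whenever $X\in\fn_x$.

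\emph{Step 4: the reduced parts.} Because $\fu$ is an ideal, the formula for the bracket gives
\[
\widetilde{[X_j,X]}=L_j\tilde X+M_j\tilde X,
\]
with analytic matrices $M_j$ that do not depend on $X$. Now let $Y_i$ and $a_i$ be the frame and the coefficients of $\fn$, and put
\[
\phi(X)=\tilde X-\sum_ia_i(X)\tilde Y_i .
\]
Then $\phi(X)$ vanishes at $x$, because $X-\sum_ia_i(X)(x)Y_i\in\fn_x$. By \eqref{eq:rec},
\[
L_j\phi(X)=\phi([X_j,X])-M_j\phi(X)-\sum_la_l(X)\,\phi([X_j,Y_l]).
\]
So the ideal of germs at $x$ generated by the components of all $\phi(X)$ is stable under the $L_j$, and all its elements vanish at $x$. Since $\cC$ spans $\R^n$ at $x$, the ideal is stable under all partial derivatives, and hence it is zero.

Thus $\tilde X=\sum_ia_i(X)\tilde Y_i$ for all $X\in\cC$. As $\fn$ is tame, Lemma \ref{lem:dich}(iii) gives condition (2).
\end{proof}

\subsection{Growth of a nilpotent cascade}\label{ss:up}

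\begin{proof}[Proof of (d)$\Rightarrow$(a)]
Let $K_1$ be the field of fractions of the analytic functions on $U_1$. The algebra $\cC$ acts on $K_1$ by derivations, which is all that the proof of Lemma \ref{lem:dich}(iii) uses. The kernel of the map $a\otimes X\mapsto a\tilde X$ on $K_1\otimes\cC$ is invariant and has finite codimension. It is tame by condition (2). So there are $Y_1,\dots,Y_r\in\cC$ and a finitely generated algebra $R\subset K_1$, stable under $\cC$, such that
\[
\tilde X=\sum_ia_i(X)\tilde Y_i,\qquad a_i(X)\in R\text{ of degree at most $Ck$ for }X\in\cC^k .
\]
In particular, the space $\tilde\cC^k$ of reduced parts of $\cC^k$ has polynomially bounded dimension.

Let $\fu=\fu^1\supset\dots\supset\fu^{\ell+1}=0$ be the lower central series. Put
\[
\mathcal N_i=K_1\otimes\fu^i,\qquad E=\bigoplus_{i=1}^\ell\mathcal N_i/\mathcal N_{i+1}.
\]
For $X\in\cC$, the action of $\ad_X$ on $E$ depends only on $\tilde X$. It depends on $\tilde X$ linearly over $K_1$, because the elements of $\mathcal N_1$ annihilate functions of $y$. Apply Lemma \ref{lem:order} with $P_i=\ad_{Y_i}$. It shows that the words of length at most $k$ in the $\ad_{X_j}$ span a space of operators on $E$ of polynomially bounded dimension $\beta(k)$.

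Split the filtration $\cC+\mathcal N_1\supset\mathcal N_1\supset\dots\supset\mathcal N_{\ell+1}=0$ over $\R$, so that $\cC+\mathcal N_1$ is identified with $\tilde\cC\oplus E$. Write $\ad_{X_j}=d_j+e_j$, where $d_j$ is block diagonal and $e_j$ maps each summand into the later ones. Every element of $\cC^k$ is a linear combination of terms
\[
w_0e_{j_1}w_1\cdots e_{j_p}w_pX_j,\qquad p\le\ell,
\]
where the $w_i$ are words of length less than $k$ in the $d_j$. The vectors $w_pX_j$ span a space of dimension at most $\dim\tilde\cC^k+(m+1)\beta(k)$. The other $w_i$ act on $E$ only. Hence
\[
\gamma(k)\le\big(\dim\tilde\cC^k+(m+1)\beta(k)\big)\sum_{p=0}^\ell\big((m+1)\beta(k)\big)^p ,
\]
which is polynomially bounded. This completes the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Indecomposable systems}

We call $\Sigma$ \emph{indecomposable} if there are no local analytic coordinates $(y,z)$, with both groups of variables nonempty, in which the equations for $\dot y$ do not involve $z$.

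\begin{corollary}\label{cor}
An indecomposable, generically accessible analytic system is immersible on the complement of a thin set if and only if its bracket growth is polynomially bounded.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{thm:imm}, since $\gamma\le\omega$. Conversely, apply Theorem \ref{thm:main}. If $z$ is empty, condition (2) says that $\Sigma$ is tame. If $y$ is empty, $\cC$ is finite-dimensional, so $\Sigma$ is again tame.

For $n\ge2$, straightening a symmetry would decompose the system. So there is no symmetry, and Theorem \ref{thm:imm} applies. For $n=1$, a symmetry forces all $X_j$ to be constant multiples of one field $a(x)\partial_x$. Then a primitive of $1/a$ is an immersion off the zeros of $a$.
\end{proof}

\begin{example}
With $u_0=1$, consider a generically accessible system
\[
\dot y=\sum_{j=0}^mu_jb_j(y),\qquad
\dot z_l=\sum_{j=0}^mu_j\big(\alpha_{jl}(y)z_l+P_{jl}(y,z_1,\dots,z_{l-1})\big).
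\]
Here $b_j$ and $\alpha_{jl}$ are polynomial, and $P_{jl}$ is polynomial in $z$ with arbitrary analytic coefficients in $y$. Choose positive integer weights so that the weight of $z_l$ exceeds the weighted degree of every $P_{jl}$. Let $\fu$ consist of the polynomial vector fields in $z$ that lower the weighted degree, and let $\ff=\fu+\operatorname{span}\{z_l\partial_{z_l}\}$. The reduced parts are polynomial in $y$, so the bracket growth is polynomial.
\end{example}

\begin{example}\label{ex:sharp}
The system $\dot x=1+u\Gamma(x)$, $x>0$, is indecomposable and not tame. By Theorems \ref{thm:imm} and \ref{thm:main} and Corollary \ref{cor}, $\gamma(k)\ge\exp(c\sqrt k)$ for large $k$. On the other hand, the operators in $\mathcal D^k$ have order at most $k$, and their coefficients are combinations of monomials $\Gamma^{(i_1)}\cdots\Gamma^{(i_s)}$ with $\sum(i_l+1)\le2k$. Counting partitions gives $\gamma(k)\le\omega(k)\le\exp(C\sqrt k)$. So the exponent $1/2$ is optimal in Theorem \ref{thm:imm}, and in Theorem \ref{thm:main} for $n=1$.
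\end{example}

\section{The degree of growth}\label{sec:deg}

We call $\Sigma$ \emph{jet-accessible} if, at some point $x_0$, every 3-jet of a vector field is the 3-jet of an element of $\cC$. This is verified by the nonvanishing of one determinant. For $m\ge1$ it holds on a nonempty Zariski open set of sufficiently high jets of $(X_0,\dots,X_m)$, because the Lie algebra of all polynomial vector fields has two generators \cite{beldiev}. Put $\nu=\trdeg F(\fh)$.

\begin{theorem}\label{thm:degree}
Let the analytic system \eqref{sys} be jet-accessible. If $\nu=\infty$, then $\gamma(k)\ge\exp(c\sqrt k)$ for large $k$, and $\Sigma$ is nowhere immersible. If $\nu<\infty$, then the following hold.
\begin{enumerate}
\item[(a)] $ck^\nu\le\gamma(k)\le Ck^\nu$ for all $k\ge1$.
\item[(b)] $\Sigma$ is immersible off a thin set. The integer $\nu\ge n$ is the least dimension of an algebraic set containing the image of an immersion of $\Sigma$ on a nonempty open set.
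\item[(c)] $\nu=n$ if and only if, in some local analytic coordinates, all components of $X_0,\dots,X_m$ are algebraic functions. Such coordinates then exist near every point outside a thin set.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: $\cC^{Ck}$ realizes all $k$-jets at $x_0$.} Take $x_0=0$, and let $\varepsilon_i$ be the unit multi-indices. We have
\begin{align*}
[x_i^2\partial_i,\;x^{\alpha-\varepsilon_i}\partial_i]&=(\alpha_i-3)\,x^\alpha\partial_i&&(\alpha_i\ge1),\\
[x_ix_l\partial_i,\;x^{\alpha-\varepsilon_l}\partial_i]&=(\alpha_i-1)\,x^\alpha\partial_i&&(l\ne i,\ \alpha_l\ge1).
\end{align*}
Let $|\alpha|\ge4$. The first formula produces $x^\alpha\partial_i$ unless $\alpha_i\in\{0,3\}$, and in those cases the second one does. By the hypothesis and induction, every monomial field of degree $k\ge1$ is the lowest order term of an element of $\cC^{Ck}$. This proves the claim.

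\emph{Step 2: a lower bound.} For $X\in\cC$ let $h_X(x,p)=\langle p,X(x)\rangle$. Suppose $W_1,\dots,W_r\in\cC^l$ have algebraically independent functions $h_{W_i}$. The principal symbol of $\ad_W$, as a differential operator on vector fields, is $h_W$ times the identity. So the ordered monomials of degree at most $k$ in the $\ad_{W_i}$ are linearly independent differential operators.

By Step 1, some subspace of $\cC^{Ck}$ of dimension $n\binom{n+k}{n}$ realizes all $k$-jets at $x_0$, and hence at all nearby points. No nonzero analytic differential operator of order at most $k$ vanishes on this subspace. Therefore
\begin{equation}\label{eq:low}
\binom{r+k}{r}\le n\binom{n+k}{n}\,\gamma\big((C+l)k\big).
\end{equation}
If $\nu=\infty$, the fields used in the proof of Theorem \ref{thm:imm} allow $r=k$ and $l=Ck$. This gives $\gamma(k)\ge\exp(c\sqrt k)$ for large $k$. By Theorem \ref{thm:imm} there is then no immersion. From now on $\nu<\infty$.

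\emph{Step 3: the functions $h_X$ generate a field $H$ of transcendence degree $\nu+n$.} Choose a frame $Y_i$ of $\fh$ that is linearly independent at $x_0$. Put $F=F(\fh)$ and $\eta_i=h_{Y_i}$. The $\eta_i$ are algebraically independent over $K$, and $h_X=\sum a_i(X)\eta_i$. So it suffices to show that $\Omega=F(\eta_1,\dots,\eta_n)$ is algebraic over $H$. By Proposition \ref{app:fields}, we must show that a derivation $\delta$ of $\Omega$ that vanishes on $H$ is zero.

Extend the maps $a=(a_i)$ and $\chi=\delta\circ a$ from $\cC$ to $\Omega$-linear maps $\Omega\otimes\cC\to\Omega^n$. Since $\delta\eta_i=0$ and $\delta h_X=0$, the image of $\chi$ lies in the hyperplane $\sum\eta_iv_i=0$.

The kernel $\fh'$ of $a$ is spanned by the elements $\pi(X)$, so it is a subalgebra, as $\fh$ is. It acts on $\Omega^n$ by $Z\cdot a(W)=a([Z,W])$. If $X(x_0)=0$, the matrix of $\pi(X)$ in this action takes at $x_0$ the value $-DX(x_0)$, written in the basis $Y_i(x_0)$. By jet-accessibility, $\fh'$ therefore acts by all $n\times n$ matrices.

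Let $\delta$ act on the first factor of $\Omega\otimes\cC$. It is a derivation of the bracket, and $\chi(Z)=-a(\delta Z)$ for $Z\in\fh'$. Hence
\[
\chi([Z,Z'])=Z\cdot\chi(Z')-Z'\cdot\chi(Z),\qquad Z,Z'\in\fh' .
\]
Let $\fh''$ be the ideal of elements of $\fh'$ that act as zero. Then $\chi(\fh'')$ is stable under all matrices and lies in a hyperplane, so it is zero. Choose $Z_0\in\fh'$ acting as the identity. For $Z\in\fh'$ we have $[Z_0,Z]\in\fh''$, so $\chi(Z)=Z\cdot\chi(Z_0)$. Since all these vectors lie in a hyperplane, $\chi(Z_0)=0$. Thus $\chi$ vanishes on $\fh'$. It also vanishes on the $Y_i$, so $\chi=0$. Hence $\delta$ vanishes on $F$, and $\delta=0$.

\emph{Step 4: conclusion.} By Step 3, \eqref{eq:low} holds with $r=\nu+n$ and a fixed $l$. This gives the lower bound in (a). The upper bound follows from Lemma \ref{lem:dich}(iii) and Proposition \ref{app:rings}.

On a dense set of points $x$, there is an $X\in\cC$ with $X(x)=0$ and $DX(x)$ equal to the identity. For any vector field $S$ we then have $[X,S](x)=-S(x)$. So $\Sigma$ has no symmetry. The immersion constructed in Theorem \ref{thm:imm} has components that generate $F$, so the Zariski closure of its image has dimension $\nu$. In particular $\nu\ge n$. For any immersion $T$ on a connected open set, Cramer's rule applied to $L_XT=\sum a_i(X)L_{Y_i}T$ gives $F\subset\R(T)$. This proves (b).

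If $\nu=n$, take $n$ components of the constructed immersion as local coordinates. Their Lie derivatives lie in $F$, which is algebraic over the field they generate. Conversely, if the $X_j$ are algebraic in some coordinates, so are all brackets, and then $\nu\le n$. This proves (c).
\end{proof}

\begin{example}
Consider $\dot x=1+u\varphi(x)$. If $1,\varphi,\varphi',\varphi''$ are linearly independent, their Wronskian is nonzero somewhere, and the system is jet-accessible. The field $F(\fh)$ is generated by $\varphi$ and its derivatives. For $\varphi=\sin x+\sin2x$ we get $\nu=1$. The bracket growth is linear, and the system is algebraic in the coordinate $\cos x$. For $\varphi=x+\sin x$ we get $\nu=2$. The bracket growth is quadratic, and no local change of coordinate makes the system algebraic.
\end{example}

\section{Conclusion}

For generically accessible analytic systems, polynomial growth of the accessibility algebra is equivalent to the nilpotent cascade structure near generic points, and all other systems grow at least like $\exp(ck^{1/\max(n,2)})$. Immersibility into a polynomial system off a thin set is characterized by the operator growth for systems without symmetries, and by the bracket growth for indecomposable systems. For jet-accessible systems, the degree of polynomial growth is the least dimension of an algebraic set that receives an immersion.

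Two questions are not settled here. We do not know whether every tame system with symmetries is immersible near a generic point. We also do not know whether the exponent $1/n$ in Theorem \ref{thm:main} can be raised to $1/2$ when $n\ge3$.

\appendix
\section{Appendix}

We recall standard facts; see \cite{lang}, and \cite{kolchin} for ideals stable under derivations. All fields have characteristic zero.

\begin{proposition}\label{app:fields}
Let $E\subset E'$ be fields.
\begin{enumerate}
\item[(i)] If $E'$ is algebraic over $E$ and $\delta$ is a derivation of a field containing $E'$, then $\delta E'\subset E'(\delta E)$. In particular, if $F\subset K$ has transcendence basis $t_1,\dots,t_s$, then $L_jF\subset F(L_jt_1,\dots,L_jt_s)$.
\item[(ii)] If $E'$ is not algebraic over $E$, then some nonzero derivation of $E'$ vanishes on $E$.
\item[(iii)] If $E'$ is finitely generated over $E$, then so is every intermediate field.
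\end{enumerate}
\end{proposition}

\begin{proposition}\label{app:rings}
\leavevmode
\begin{enumerate}
\item[(i)] If a derivation of a commutative $\mathbb Q$-algebra preserves an ideal, then it preserves its radical.
\item[(ii)] For an ideal $I$ of a polynomial ring over $K$, $\sqrt{\bar K\otimes I}=\bar K\otimes\sqrt I$.
\item[(iii)] In a finitely generated domain over $\R$ of transcendence degree $\nu$, the polynomials of degree at most $k$ in the generators span a space of dimension $O(k^\nu)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{app:mat}
Let $B$ be a unital $K$-algebra of $N\times N$ matrices, and let $J=\{b\in B:\tr(bB)=0\}$.
\begin{enumerate}
\item[(i)] $J$ is an ideal with $J^N=0$. The space $\bar K\otimes J$ consists of the elements of $\bar K\otimes B$ that act as zero on all composition factors of $\bar K^N$.
\item[(ii)] (Burnside) $\bar K\otimes B$ acts on each composition factor as the full matrix algebra.
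\end{enumerate}
\end{proposition}

\end{document}
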